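# Rate-optimal pooling designs for monotone regression with pooled response data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a bounded monotone mean function from $J$ error-free assays on pools formed from $N$ specimens. Responses are Gaussian, a scalar covariate is known for each individual, and the loss is average squared error. Over all one-stage designs with disjoint pools, randomized designs included, the minimax risk is of order $N^{-2/3}+J^{-2}+(NJ)^{-1/2}\log J$. Hence on the order of $N^{1/3}\log^2N$ assays are necessary and sufficient to attain the rate for individual data, whereas homogeneous pooling needs $N^{2/3}$ and random pooling needs $N$. Overlapping pools remove exactly one logarithmic factor, and a second stage of assays removes both. For means of bounded variation, we find the one-stage rate when pools may overlap, and find it up to a factor $\sqrt{\log J}$ when they may not. For monotone means on a lattice of dimension $d\ge3$, the one-stage rate is $(NJ)^{-1/(2d)}+J^{-1/(d-1)}$.

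## 1. Introduction

When assays cost more than specimens, a laboratory can mix specimens and measure only the average response in each mixture. Covariates are usually known beforehand, so the investigator chooses which individuals share a pool. This article asks how few assays suffice, under the best such choice, to estimate a regression function at the rate that individual assays allow.

Work on regression with pooled responses has centered on two designs. Random pooling ignores the covariates, and homogeneous pooling combines individuals with neighboring covariate values. Ma et al. (2011) and Mitchell et al. (2014) treated parametric models, and Agarwal et al. (2024) optimized the grouping for linear regression. In nonparametric models, Linton and Whang (2002) considered aggregated responses and covariates, and Delaigle and Hall (2012) analyzed homogeneous group testing of binary responses. Our starting point is Wang et al. (2020). For a smooth mean and a bounded pool size, they showed that a local polynomial estimator based on homogeneous pools has the same leading bias and variance as its individual-data counterpart. Wang et al. (2022) and Mou and Wang (2024) went on to varying-coefficient and additive models. These results leave open how much a third design could save. We show that the saving is a power of $N$ when the mean is only known to be monotone or of bounded variation.

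With individual data, the minimax rate for both classes is $N^{-2/3}$ (Donoho and Johnstone, 1998; Zhang, 2002; Chatterjee et al., 2015). For monotone means on a lattice of dimension $d\ge3$ it is $N^{-1/d}$ (Han et al., 2019; Deng and Zhang, 2020). A pooled response is a linear measurement of an already noisy vector, a situation known in compressed sensing as noise folding (Arias-Castro and Eldar, 2011). Our design borrows random grouping, medians and dyadic cells from the data sketches of Charikar et al. (2004) and Cormode and Muthukrishnan (2005). Our lower bounds begin with a Gaussian channel inequality, as do those of Price and Woodruff (2011). A sketch may use each coordinate many times, however, whereas disjoint pooling uses each specimen once. To our knowledge, matching bounds over pooling designs have not been published for these classes, with or without that restriction.

We condition on covariates $X_1<\dots<X_N$ and assume that
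$$
Y_i=m_i+\epsilon_i,\qquad m_i=m(X_i),\qquad \epsilon_1,\dots,\epsilon_N\ \text{independent } N(0,\sigma^2),
$$
with $\sigma>0$ fixed. The vector $m$ belongs to one of the classes
$$
\mathcal M=\{0\le m_1\le\dots\le m_N\le1\}\ \subset\ \mathcal V=\Big\{m\in[0,1]^N:\sum_{i\ge2}|m_i-m_{i-1}|\le1\Big\}.
$$
The loss is $\|\hat m-m\|^2$, where $\|u\|^2=N^{-1}\sum_iu_i^2$.

A *one-stage design* is a random real $J\times N$ matrix $A$, independent of the errors, whose law may depend on the covariates. One observes $A$ and $Z=AY$. The design is *disjoint* if each column has at most one nonzero entry. It is *plain* if each nonzero row takes an unweighted average over a pool. In a *sequential design*, each row may also depend on the earlier rows and their results. Risks are expectations over both the errors and the design. Our general lower bounds allow arbitrary real weights, and all of our upper bounds use plain designs.

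Section 2 introduces multiscale pooling and two estimators for it, and Section 3 gives a two-stage procedure. Section 4 compares the minimax risks of the designs. Section 5 specifies the tuning constants, and Section 6 discusses what remains open. Proofs are in the appendices.

## 2. Estimators under multiscale pooling

A homogeneous pool does not reveal how the mean rises inside it. Refining every pool is wasteful, since a monotone function can be steep in only a few places. We instead let many short intervals share an assay, so that a steep interval is usually mixed with nearly flat ones.

### 2.1 The design and the pilot estimates

Fix powers of two $K\le M\le N$. Cut the ordered individuals into $M$ consecutive *strata* whose sizes differ by at most one. For each resolution $k=1,2,4,\dots,M$, merge consecutive strata into $k$ *cells* of $M/k$ strata each, called $k$-cells. Each $(k/2)$-cell is the parent of two $k$-cells. Let $\mu_I$ be the average, over the strata in a cell $I$, of the stratum means of $m$. If $I$ has parent $P$, put $\Delta_I=\mu_I-\mu_P$.

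The design has one base layer, of resolution $K$, and eleven layers of each resolution $k=2K,4K,\dots,M$. A layer of resolution $k$ receives a simple random sample of $q_k$ individuals from every stratum, independently across strata. It therefore has $n_k=q_kM/k$ individuals in each $k$-cell. In the *disjoint version*, the samples for different layers are disjoint. In the *overlapping version*, they are drawn independently.

The base layer has one pool for each $K$-cell. In a layer of resolution $k>K$, the $(k/2)$-cells are divided uniformly at random into $B_k$ groups whose sizes differ by at most one. These divisions are independent across layers and independent of the samples. Each nonempty group $G$ yields two pools. Pool $(G,1)$ contains the layer's individuals in the left children of the cells in $G$, and pool $(G,2)$ contains those in the right children.

For a $k$-cell $I$ with $k\le K$, let $\tilde\mu_I$ be the average of the base-layer results inside $I$. For $k>K$, suppose that $I$ is child number $e$ of $P$, and that a given layer of resolution $k$ puts $P$ in group $G$. Let $T_{G,e}$ be the result for pool $(G,e)$, multiplied by the pool size and divided by $n_k$. The layer estimates $\Delta_I$ by
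$$
T_{G,e}-\operatorname{ave}_{e'}T_{G,e'}. \tag{2.1}
$$
Let $\tilde\Delta_I$ be the median of the eleven values of (2.1), and define recursively $\tilde\mu_I=\tilde\mu_P+\tilde\Delta_I$.

### 2.2 The bracketing estimator

Write $I^-$ and $I^+$ for the cells of the same resolution just before and just after $I$. If $I^-$ does not exist, set $\mu_{I^-}=\tilde\mu_{I^-}=0$. If $I^+$ does not exist, set $\mu_{I^+}=\tilde\mu_{I^+}=1$. For $m\in\mathcal M$ and $i\in I$, we have $\mu_{I^-}\le m_i\le\mu_{I^+}$. Cai et al. (2013) used similar one-sided averages to construct confidence intervals.

Let $I_k(i)$ be the $k$-cell containing $i$. Start from $z=1/2$ and, for $k=M,M/2,\dots,1$ in this order, update
$$
z\leftarrow\operatorname{median}\{\tilde\mu_{I_k(i)^-},\ z,\ \tilde\mu_{I_k(i)^+}\}. \tag{2.2}
$$
The final value is the *bracketing estimator* of $m_i$. Fine brackets are narrow but noisy, and the coarser brackets applied afterwards limit the error that they can cause.

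### 2.3 The thresholding estimator

Brackets are unavailable for $m\in\mathcal V$. There we use Haar thresholding, in the manner of Donoho and Johnstone (1998):
$$
\hat m_i=\tilde\mu_{I_K(i)}+\sum_{K<k\le M}\tilde\Delta_{I_k(i)}\,1\{|\tilde\Delta_{I_k(i)}|>2C_0k/M\}. \tag{2.3}
$$
Here $C_0$ depends only on $\sigma$. Sums over $k$ always run over powers of two.

### 2.4 Vector-valued covariates

Suppose instead that the covariates form the lattice $\{1,\dots,n\}^d$, with $N=n^d$. Let $\mathcal M_d$ be the class of $[0,1]$-valued means that are nondecreasing in each coordinate. Cut every axis as above, with $M\le n$, and take products. There are then $M^d$ strata and $k^d$ cells of resolution $k$, and $n_k=q_k(M/k)^d$. Each parent has $2^d$ children, so each group yields $2^d$ pools, one for each child position. The cells $I^\pm$ are obtained by moving one cell up or down in every coordinate. Formulas (2.1) and (2.2) are unchanged.

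## 3. An estimator under two-stage pooling

If some results are seen before the remaining pools are formed, one can refine only where the mean is steep. A similar benefit of adaptation is known in quadrature of monotone functions (Novak, 1992).

For a scalar covariate, take $M=K^2$ with $2K^3\le N$. The first stage is the base layer with $q_K=K$. Project its $K$ results onto the set of nondecreasing sequences in $[0,1]$, obtaining $\check\mu_I$. Put $\check w_I=\check\mu_{I^+}-\check\mu_{I^-}$, with the same boundary conventions as before. Let $r_I$ be the smallest power of two that is at least $\max(1,K\check w_I)$, so that $r_I\le K$.

In the second stage, take $K$ unused individuals from each stratum. Split each $K$-cell $I$ into $r_I$ cells of equal resolution, and form one pool in each. Estimate $m$ on each of these cells by the result for its pool. Since $\sum_I\check w_I\le2$, we have $\sum_Ir_I\le6K$. The two stages together use at most $7K$ disjoint pools.

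## 4. Comparisons between different designs

### 4.1 Minimax risks

For a class $\mathcal F$, consider the infimum of $\sup_{m\in\mathcal F}E\|\hat m-m\|^2$ over estimators and over designs with $J$ rows. Denote it by $R_{\rm dis}(\mathcal F)$ for disjoint one-stage designs, by $R_{\rm all}(\mathcal F)$ for all one-stage designs, and by $R_{\rm seq}(\mathcal F)$ for all sequential designs. When $N=cJ$ for an integer $c$, let $R_{\rm hom}$ be the minimax risk for consecutive pools of size $c$. Let $R_{\rm ran}$ be that for a uniformly random partition into pools of size $c$. Put
$$
\rho=N^{-2/3}+J^{-2},\qquad L=\log_2(2J).
$$
The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\sigma$, and on $d$ in the lattice case. Every statement holds for all $1\le J\le N$ once $N$ exceeds such a constant.

We first record three benchmarks.

**Theorem 4.1.**

*(i) If $N=cJ$, then $R_{\rm ran}(\mathcal M)\gtrsim J^{-2/3}$.*

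*(ii) If $N=cJ$, then $R_{\rm hom}(\mathcal M)\asymp N^{-2/3}+J^{-1}$.*

*(iii) $R_{\rm seq}(\mathcal M)\asymp\rho$, and two stages of plain disjoint pools attain this rate.*

Our main result determines how close a single stage can come to $\rho$.

**Theorem 4.2.** *For monotone means,*
$$
R_{\rm dis}(\mathcal M)\asymp\rho+\frac{L}{\sqrt{NJ}},\qquad R_{\rm all}(\mathcal M)\asymp\rho+\sqrt{\frac{L}{NJ}}.
$$
*The bracketing estimator attains these rates under the disjoint and overlapping versions of multiscale pooling, respectively.*

By these two theorems, the worst-case risk over $\mathcal M$ can be made $O(N^{-2/3})$ if and only if $J$ is at least of the following order.

| Design | Number of assays |
|---|---|
| Random pooling | $N$ |
| Homogeneous pooling | $N^{2/3}$ |
| Best one-stage design with disjoint pools | $N^{1/3}\log^2N$ |
| Best one-stage design with arbitrary overlap | $N^{1/3}\log N$ |
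| Best design with two or more stages | $N^{1/3}$ |

The polynomial saving does not depend on monotonicity.

**Theorem 4.3.** *For means of bounded variation,*
$$
R_{\rm all}(\mathcal V)\asymp\rho+\frac{L}{\sqrt{NJ}},\qquad \rho+\frac{L}{\sqrt{NJ}}\lesssim R_{\rm dis}(\mathcal V)\lesssim\rho+\frac{L^{3/2}}{\sqrt{NJ}}.
$$

For a scalar covariate, the terms involving $NJ$ matter only when $J$ is within logarithmic factors of $N^{1/3}$. With several covariates, the corresponding term governs a polynomial range of budgets.

**Theorem 4.4.** *Let the covariates form a lattice as in Section 2.4, and put $\rho_d=(NJ)^{-1/(2d)}+J^{-1/(d-1)}$. For $d\ge3$,*
$$
R_{\rm dis}(\mathcal M_d)\asymp R_{\rm all}(\mathcal M_d)\asymp\rho_d.
$$
*For $d=2$, we have $\rho_2\lesssim R_{\rm all}(\mathcal M_2)\le R_{\rm dis}(\mathcal M_2)\lesssim L^2\rho_2$.*

Thus, for $d\ge3$ and $J\ge N^{(d-1)/(d+1)}$, the best one-stage design is worth about $\sqrt{NJ}$ individual observations. In these dimensions, no one-stage design with $J=o(N)$ retains the individual-data rate.

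### 4.2 Further remarks

Theorem 4.1(ii) does not conflict with Wang et al. (2020), who fix a smooth mean and keep $c$ bounded. Over $\mathcal M$, homogeneous pooling preserves the rate up to pool sizes of order $N^{1/3}$. Theorem 4.2 raises the admissible value of $N/J$ for disjoint pools to order $N^{2/3}/\log^2N$, and shows that one stage can go no further.

The logarithms have the following informal explanation. To reach risk $K^{-2}$, a one-stage design must prepare for about $\log K$ possible widths of the region in which $m$ rises. A layer with $B$ pools and a fraction $\alpha$ of the specimens handles one width if $\alpha NB\gtrsim K^4$. Overlapping layers share only the assays, which costs one logarithm. Disjoint layers share the specimens as well, which costs another.

The main step in the lower bound is to exclude pools that serve many widths at once. Lemma C.2 does this by bounding the information in a pool, summed over all widths, by the $\ell_1$ norm of its weights. The usual $\ell_2$ bound cannot distinguish disjoint from overlapping designs.

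Two practical restrictions cost little. A plain disjoint design can be subdivided into at most $2J$ pools of size at most $\lceil N/J\rceil$ without losing information, so unusually large pools are never needed. Also, the overlapping version uses each specimen only $O(L)$ times.

## 5. Selection of tuning constants

For a scalar covariate, let $\kappa=1$ for the disjoint version and $\kappa=0$ for the overlapping version. Let $\gamma=0$ for $\mathcal M$ and $\gamma=1$ for $\mathcal V$. Take $K$ to be the largest power of two with
$$
K\le\frac1{200}\min\Big\{J,\ N^{1/3},\ \big(NJ/L^{1+\kappa+\gamma}\big)^{1/4}\Big\}. \tag{5.1}
$$
If the right side is below 2, the claimed rate is bounded away from zero and a constant estimator suffices. Otherwise, put $\lambda=\log_2K$, $M=K^2$, $q_K=K$, and
$$
B=\Big\lfloor\frac{J}{44\lambda}\Big\rfloor,\qquad q=\Big\lfloor\frac{N}{22\lambda^\kappa K^2}\Big\rfloor .
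$$
For $k=2^jK$ with $1\le j\le\lambda$, take
$$
B_k=B+\lceil2^{-j/2}K\rceil,\qquad q_k=q+\lceil2^{-j/2}K\rceil .
$$

Since $\sum_j\lceil2^{-j/2}K\rceil\le4K$, the design uses at most $89K+22\lambda B\le J$ assays. The disjoint version needs at most $45K+11\lambda q\le N/M$ individuals per stratum. The overlapping version needs at most $K+q\le N/M$. Both are therefore feasible. Moreover, $B,q\ge1$ and $\lambda\le L$, so (5.1) gives
$$
Bq\ge\frac{NJ}{3872\,\lambda^{1+\kappa}K^2}\ge\lambda^\gamma K^2. \tag{5.2}
$$
The upper bounds in Theorems 4.2 and 4.3 follow once the risk is shown to be $O(K^{-2})$. Tuning constants for the lattice are given in Appendix E.

## 6. Discussion

For monotone regression on a scalar covariate, we have determined up to constants how many assays are needed to retain the individual-data rate. Both customary designs need polynomially more than the minimum. The number of stages and the option of splitting specimens affect only logarithmic factors.

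The risk bounds leave a gap of $\sqrt L$ for bounded variation with disjoint pools, and a gap of $L^2$ for two covariates. Our one-stage upper bounds use randomized designs, and we do not know whether deterministic designs attain the same rates. The constants have not been optimized, so the results are not finite-sample recommendations. It would also be useful to allow assay error, which penalizes large pools and is absent from our model.

## Appendix A: Auxiliary results

The results of this appendix hold for every $d\ge1$. Let $\operatorname{osc}(I)=\max_Im-\min_Im$ and $w_I=\mu_{I^+}-\mu_{I^-}$. A $k$-cell contains a fraction at most $(2/k)^d$ of the individuals. The $k$-cells split into at most $dk^{d-1}$ chains $I,I^+,(I^+)^+,\dots$. For monotone $m$, telescoping along these chains gives
$$
\sum_{k\text{-cells}}\operatorname{osc}(I)\le dk^{d-1},\qquad \sum_{k\text{-cells}}w_I\le2dk^{d-1}. \tag{A.1}
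$$
The first inequality also holds for $m\in\mathcal V$.

### A.1 Results used for upper bounds

**Lemma A.1.** *Let $m$ belong to $\mathcal M_d$ or $\mathcal V$, and let $I$ be a $k$-cell. If $k\le K$, then $E(\tilde\mu_I-\mu_I)^2\lesssim k^d/(q_KM^d)$. If $k>K$, put $v_k=(1+k^d/B_k)/n_k$. Then, for $u>0$,*
$$
\Pr(|\tilde\Delta_I-\Delta_I|>u)\le C\Big(\frac{k^{d-1}}{B_ku}\Big)^6+C\exp\Big(-\frac{u^2}{Cv_k}\Big), \tag{A.2}
$$
*where $C$ depends only on $\sigma$ and $d$. In particular, $E(\tilde\Delta_I-\Delta_I)^2\lesssim(k^{d-1}/B_k)^2+v_k$.*

*Proof.* Fix a layer, and let $\mu'_I$ be the average of $m$ over its individuals in $I$. Suppose there are $n'$ of them. Hoeffding's moment generating function bound holds for sampling without replacement (Hoeffding, 1963, Theorem 4), and the strata are sampled independently. Hence
$$
\Pr(|\mu'_I-\mu_I|>u)\le2e^{-2n'u^2}. \tag{A.3}
$$
In the base layer, $n'=q_K(M/k)^d$ and $\tilde\mu_I-\mu'_I$ is $N(0,\sigma^2/n')$. This proves the first claim.

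For $k>K$, the estimate (2.1) is the sum of three terms.

- The first is $\mu'_I-\mu'_P$. Its deviation from $\Delta_I$ is controlled by (A.3), with $n'\ge n_k\ge1/v_k$.
- The second is, given the design, a centered Gaussian variable with variance at most $\sigma^2\#G/n_k\le\sigma^2v_k$.
- The third comes from the other cells in $G$. Its absolute value is at most $U=\sum_{P'\in G,\,P'\ne P}\operatorname{osc}(P')$.

Two given cells share a group with probability at most $1/B_k$, so (A.1) gives $EU\le dk^{d-1}/B_k$. The variable $U$ depends only on the grouping, so its eleven copies are independent.

If the median errs by more than $u$, then at least six layers do. In that case, either six copies of $U$ exceed $u/2$, or in some layer the first two terms together err by more than $u/2$. Markov's inequality, independence of the copies of $U$, and a union bound give (A.2). Integration gives the moment bound. ∎

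**Lemma A.2.** *Let $m$ be monotone, and let $e_k$ be the largest root mean squared error of $\tilde\mu_I$ over $k$-cells. For every $i$ and $k$, the bracketing estimator satisfies*
$$
\{E(\hat m_i-m_i)^2\}^{1/2}\le w_{I_k(i)}+2\sum_{l\le k}e_l,
$$
*where $l$ runs over powers of two.*

*Proof.* Let $\eta_l$ be the larger absolute error of the two pilot estimates used in (2.2) at resolution $l$. At resolution $k$, both estimates are within $w_{I_k(i)}+\eta_k$ of $m_i$. The same is then true of $z$ after that update.

At a later resolution $l<k$, the left estimate is at most $m_i+\eta_l$ and the right estimate is at least $m_i-\eta_l$. The update therefore replaces $|z-m_i|$ by at most $\max(|z-m_i|,\eta_l)$. Thus $|\hat m_i-m_i|\le w_{I_k(i)}+\sum_{l\le k}\eta_l$, and Minkowski's inequality finishes the proof. ∎

### A.2 Results used for lower bounds

**Lemma A.3.** *Let $m=m^0+\sum_{l=1}^pu_l$, where $m^0$ is fixed and the $u_l$ are independent and supported on fixed disjoint sets. Suppose that each $u_l$ is uniform on $s\ge4$ vectors whose mutual distances in $\|\cdot\|$ are at least $\tau$. Let $\Sigma$ be the covariance matrix of $m$. For a fixed design, let $\mathcal A$ be a Euclidean orthonormal basis of its row space. Then every estimator satisfies*
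$$
E\|\hat m-m\|^2\ge\frac{p\tau^2}{4}\Big(\frac12-\frac{H}{p\log s}\Big),\qquad H=\frac12\sum_{a\in\mathcal A}\log\Big(1+\frac{a^{\mathsf T}\Sigma a}{\sigma^2}\Big).
$$

*Proof.* The data are equivalent to $(a^{\mathsf T}Y)_{a\in\mathcal A}$, whose errors are independent $N(0,\sigma^2)$. Differential entropy is subadditive, and the Gaussian law maximizes it at a given variance. Hence the mutual information between $m$ and the data is at most $H$.

Let $H_l$ be the mutual information between $u_l$ and the data. Independence gives $\sum_lH_l\le H$. Decode $u_l$ as the candidate nearest to $\hat m-m^0$ on its supporting set. By Fano's inequality, the decoder fails with probability at least $1-(H_l+\log2)/\log s\ge1/2-H_l/\log s$. Each failure contributes at least $\tau^2/4$ to the loss. ∎

This bound is linear in $H$. It can therefore be averaged over a random design and over several priors.

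The next lemma uses a Gaussian measure to handle adaptive measurements, following Heinrich (1992).

**Lemma A.4.** *Suppose that $\mathcal F$ contains $m^0+\sum_{l=1}^{2J}\xi_lu_l$ for all $\xi\in[0,1]^{2J}$, where the $u_l$ are fixed orthogonal vectors with $\|u_l\|\ge\tau$. Then $R_{\rm seq}(\mathcal F)\gtrsim J\tau^2$.*

*Proof.* Fix the errors and all auxiliary randomness. The procedure then evaluates $J$ adaptively chosen affine functions of $\xi\in\mathbb R^{2J}$. Projecting its output gives an estimate $\hat\xi$ with $\|\hat m-m\|^2\ge\tau^2|\hat\xi-\xi|^2$, where $|\cdot|$ is the Euclidean norm.

First let $\xi$ be standard Gaussian. By induction on the number of measurements, its conditional law given the results is Gaussian with identity covariance on an affine subspace of dimension at least $J$. Its projection on $J$ orthonormal directions in that subspace has density at most $(2\pi)^{-J/2}$. A ball of radius $\sqrt{\delta J}$ in $\mathbb R^J$ has volume at most $(2\pi e\delta)^{J/2}$. Hence $\Pr(|\hat\xi-\xi|^2\le\delta J)\le(e\delta)^{J/2}$.

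The uniform density on $[0,1]^{2J}$ is at most $(2\pi e)^J$ times the Gaussian density. For a small absolute constant $\delta$, the same event thus has probability at most $1/2$ under the uniform prior. The Bayes risk is at least $\delta J\tau^2/2$. ∎

## Appendix B: Proof of Theorem 4.1

For a run $I$ of an even number of consecutive individuals, let $h_I$ equal $-1$ on its left half, $1$ on its right half, and $0$ elsewhere. For an integer $p\le N/2$, let $I_1,\dots,I_p$ be the first $p$ consecutive runs of length $2\lfloor N/(2p)\rfloor$. Define
$$
m=\frac{l-1/2+\xi_lh_{I_l}/2}{p}\quad\text{on } I_l, \tag{B.1}
$$
and put $m=1$ after $I_p$. This vector belongs to $\mathcal M$ for all $\xi\in[0,1]^p$, and $\|h_{I_l}/(2p)\|^2\ge1/(8p^3)$.

### B.1 Random pooling

Let the $\xi_l$ be independent and uniform on $\{0,1/3,2/3,1\}$. Lemma A.3 applies with $s=4$ and $\tau^2=1/(72p^3)$.

Let $\Pi$ be the projection on the row space of $A$. The matrix $E\Pi$ is permutation invariant, fixes constant vectors, and has trace $J$. On vectors with sum zero it therefore acts as multiplication by $(J-1)/(N-1)\le J/N$. Each $h_{I_l}$ has sum zero, and $\operatorname{tr}\Sigma\le N/p^2$. Hence
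$$
EH\le\frac{E\operatorname{tr}(\Pi\Sigma)}{2\sigma^2}\le\frac{J}{2\sigma^2p^2}.
$$
Taking $p=\lceil(2J/\sigma^2)^{1/3}\rceil$ proves (i).

The case $J=N$ gives the known lower bound $N^{-2/3}$ for individual data. That bound holds for every design, because every design can be simulated from $Y$.

### B.2 Homogeneous pooling

For $c=1$, the lower bound follows from Section B.1. For $c\ge2$, choose a run of $2\lfloor c/2\rfloor$ individuals within one pool. Consider two means that equal 0 before the run and 1 after it. On the run, the first equals $1/2$, and the second jumps from 0 to 1 at the midpoint. They give the same distribution of $Z$, and their squared distance is at least $1/(6J)$. Together with Section B.1, this proves the lower bound.

For the upper bound, we use the following result of Zhang (2002). Given $J$ independent Gaussian observations with variance $v$ and nondecreasing means of range at most one, isotonic least squares has average risk at most $C\{(v/J)^{2/3}+v\log(eJ)/J\}$. Apply this to the pooled responses, for which $v=\sigma^2/c$, and extend the fit as a constant on each pool. The estimation error is $O(N^{-2/3})$. The squared distance from $m$ to its pool means is at most $1/J$.

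### B.3 Sequential pooling

If $J\le N/4$, apply Lemma A.4 to (B.1) with $p=2J$. This gives the lower bound $J^{-2}$. If $J>N/4$, that term is dominated by $N^{-2/3}$.

For the upper bound, we may assume $J\ge7$. Use the procedure of Section 3, with $K$ the largest power of two not exceeding $\min\{J/7,(N/2)^{1/3}\}$. Projection onto a convex set containing $(\mu_I)$ does not increase the error. Lemma A.1 therefore gives $E\sum_I(\check w_I-w_I)^2\lesssim1/K$.

A second-stage cell inside $I$ contains a fraction at most $2/(Kr_I)$ of all individuals, and its pool has $K^2/r_I$ members. The squared oscillations of these cells sum to at most $\operatorname{osc}(I)^2\le w_I^2$. Given the samples and the first-stage results, the risk is thus at most
$$
\sum_I\frac{2}{Kr_I}\Big(w_I^2+\frac{\sigma^2r_I^2}{K^2}\Big)\le\sum_I\Big\{\frac{4\check w_I}{K^2}+\frac{4(\check w_I-w_I)^2}{K}+\frac{2\sigma^2r_I}{K^3}\Big\}.
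$$
The expectation of the right side is $O(K^{-2})=O(\rho)$. ∎

## Appendix C: Proof of Theorem 4.2

### C.1 The upper bounds

Use the tuning constants of Section 5. Put $t_k=k/M$, and write $t_I=t_k$ for a $k$-cell $I$. For $k=2^jK$ with $j\ge1$, we have $n_k=q_k/t_k$, and (5.2) gives
$$
\frac1{B_k}\le2^{-j/2}t_k,\qquad v_k=t_k^2\Big(\frac1{q_kt_k}+\frac{M}{B_kq_k}\Big)\le t_k^2(2^{-j/2}+\lambda^{-\gamma}). \tag{C.1}
$$
By Lemma A.1, $e_k\lesssim t_K\sqrt{k/K}$ for $k\le K$. For $k>K$, summing the errors over ancestors gives $e_k\lesssim t_k$. Lemma A.2 now yields
$$
E(\hat m_i-m_i)^2\lesssim\min_{K\le k\le M}\{w_{I_k(i)}+t_k\}^2. \tag{C.2}
$$

The following packing bound lets us average (C.2) without losing a logarithm. It is an elementary relative of the estimates in Cohen et al. (2003).

**Lemma C.1.** *Let $\nu$ be a measure on the individuals with total mass at most one, and let $\alpha>0$. The cells of resolution $K\le k\le M$ with $\nu(I)>\alpha t_I$ satisfy $\sum t_I\le2/\alpha$.*

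*Proof.* Every such cell contains a minimal one. The minimal ones are disjoint, so their values of $t_I$ sum to at most $1/\alpha$. The values of $t$ over a cell $I$ and all its ancestors sum to at most $2t_I$. ∎

Let $\nu$ put mass $m_i-m_{i-1}$ at $i$, where $m_0=0$, and additional mass $1-m_N$ at $N$. Then $w_I\le\nu(I^-\cup I\cup I^+)$. Thus a cell with $w_I>t_I$ equals or adjoins a cell of the same resolution with mass above $t_I/3$. Lemma C.1 gives $\sum_{I:w_I>t_I}t_I\le18$, where the sum is over resolutions $K\le k\le M$.

In (C.2), choose the smallest $k\ge K$ with $w_{I_k(i)}\le t_k$. It exists because $t_M=1$. Either $k=K$, or the parent $P$ of $I_k(i)$ has $w_P>t_P=t_k/2$. A cell $I$ contains a fraction at most $2/(Mt_I)$ of the individuals. Therefore
$$
E\|\hat m-m\|^2\lesssim t_K^2+\frac1M\sum_{I:w_I>t_I}t_I\lesssim K^{-2}.
$$

### C.2 An inequality for a single pool

Let $N$ and $K=2^\lambda$ be powers of two with $2K^2\le N$; here $K$ is no longer given by (5.1). For $j=0,\dots,\lambda$, divide the individuals into $k_j=2^jK$ equal consecutive cells. Also divide them into $4^j$ equal consecutive *windows*, each consisting of $p_j=2^{-j}K$ cells. For $b\in\mathbb R^N$, let $\beta_I(b)$ be the average of $b_ih_I(i)$ over $i\in I$. Define
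$$
S(b)=\sum_{j=0}^{\lambda}\frac1{k_j}\sum_W\log\Big\{1+\sum_{I\subset W}\beta_I(b)^2\Big\},
$$
where $W$ and $I$ range over the windows and cells of level $j$. Write $\|b\|_1=N^{-1}\sum_i|b_i|$.

**Lemma C.2.** *For every $b$, we have $S(b)\le\|b\|^2$ and $S(b)\le16\|b\|_1$.*

*Proof.* The vectors $h_I$ are orthogonal, so Bessel's inequality gives
$$
\sum_jk_j^{-1}\sum_I\beta_I(b)^2\le\|b\|^2. \tag{C.3}
$$
The first claim follows from $\log(1+x)\le x$.

For the second, we use the decomposition of Calderón and Zygmund (1952). For a dyadic run $Q$, let $|Q|$ be its fraction of the individuals, and let $\alpha_Q$ be the average of $|b_i|$ over it. Let $\mathcal Q$ consist of the maximal dyadic runs with $\alpha_Q>1$, singletons included. These runs are disjoint, so $\sum_{Q\in\mathcal Q}|Q|\alpha_Q\le\|b\|_1$.

For nonnegative numbers,
$$
\log\Big(1+x+\sum_Qy_Q\Big)\le x+\sum_Q\log(1+y_Q).
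$$
We may therefore bound separately the contribution of the cells contained in no member of $\mathcal Q$, and that of the cells contained in each member.

*Cells contained in no member of $\mathcal Q$.* If the whole sample belongs to $\mathcal Q$, there are no such cells. Otherwise, maximality gives $\alpha_Q\le2$ for all $Q\in\mathcal Q$. Let $g$ equal the mean of $b$ on each $Q\in\mathcal Q$, and equal $b$ elsewhere. Then $\max_i|g_i|\le2$ and $\|g\|_1\le\|b\|_1$.

Any $Q\in\mathcal Q$ that meets one of these cells $I$ lies in one half of $I$. Hence $\beta_I(b)=\beta_I(g)$. By (C.3), these cells contribute at most $\|g\|^2\le2\|b\|_1$.

*Cells contained in a given $Q\in\mathcal Q$.* Only levels with $k_j|Q|\ge1$ occur. At such a level, every nonempty $W\cap Q$ consists of $r_j=\min(p_j,k_j|Q|)$ cells. We have
$$
\sum_{I\subset W\cap Q}\beta_I(b)^2\le\Big(\sum_{I\subset W\cap Q}|\beta_I(b)|\Big)^2\le(r_j\alpha_{W\cap Q})^2 .
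$$
Now use $\log(1+x^2)\le2\sqrt x$ and $k_j^{-1}=|W\cap Q|/r_j$. By Jensen's inequality and $\alpha_Q>1$, level $j$ contributes at most
$$
2r_j^{-1/2}\sum_W|W\cap Q|\,\alpha_{W\cap Q}^{1/2}\le2r_j^{-1/2}|Q|\,\alpha_Q^{1/2}\le2r_j^{-1/2}|Q|\,\alpha_Q .
$$
As $j$ varies, each of $p_j$ and $k_j|Q|$ runs through distinct powers of two that are at least one. Hence $\sum_jr_j^{-1/2}\le2/(1-2^{-1/2})<7$. Summing over $j$ and $Q$ gives at most $14\|b\|_1$. ∎

### C.3 The lower bounds

The term $\rho$ comes from Theorem 4.1(iii). It dominates $L/\sqrt{NJ}$ when $J>\sqrt N$, so assume $J\le\sqrt N$.

We may also assume that $N$ is a power of two. Otherwise, use the first $2^{\lfloor\log_2N\rfloor}$ individuals, give the others the known mean 1, and reveal their responses. This changes the loss by at most a factor of two and preserves disjointness.

For each level $j$ and window $W$ of Section C.2, define a prior as follows. Put $m=0$ before $W$ and $m=1$ after $W$. On the cells of $W$, use (B.1) with $p=p_j$, where the $\xi_l$ are independent and uniform on $\{0,1/3,2/3,1\}$. This prior is supported on $\mathcal M$. Since $p_jk_j=K^2$, Lemma A.3 applies with $s=4$ and $p_j\tau^2=1/(36K^2)$.

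For $a\in\mathcal A$, put $b_a=Na/(\sigma K^2)$. For every cell $I$ of level $j$,
$$
\frac{a^{\mathsf T}h_I}{\sigma p_j}=\beta_I(b_a). \tag{C.4}
$$
Hence $a^{\mathsf T}\Sigma a/\sigma^2\le\sum_{I\subset W}\beta_I(b_a)^2$. Average Lemma A.3 over the $4^j$ windows, then over the $\lambda+1$ levels, and then over the design. Because $4^jp_j=k_j$, we obtain
$$
\sup_{m\in\mathcal M}E\|\hat m-m\|^2\ge\frac1{288K^2}\Big\{1-\frac{E\sum_{a\in\mathcal A}S(b_a)}{\lambda+1}\Big\}. \tag{C.5}
$$

For any design, the first bound in Lemma C.2 gives
$$
\sum_aS(b_a)\le\frac{NJ}{\sigma^2K^4}.
$$
For a disjoint design, take $\mathcal A$ to consist of the normalized nonzero rows. Their support sizes $c_a$ sum to at most $N$. The second bound in Lemma C.2 and the Cauchy–Schwarz inequality give
$$
\sum_aS(b_a)\le\frac{16}{\sigma K^2}\sum_a\sqrt{c_a}\le\frac{16\sqrt{NJ}}{\sigma K^2}.
$$

Let $\kappa=0$ for arbitrary designs and $\kappa=1$ for disjoint designs. Choose $K$ as the smallest power of two with
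$$
K^4\ge C_1NJ/L^{1+\kappa}. \tag{C.6}
$$
For large $N$, we have $2K^2\le N$ and $K\ge N^{1/5}$, so $\lambda\ge L/5$. If $C_1$ is large enough in terms of $\sigma$, the expression in braces in (C.5) is at least $1/2$ in both cases. The risk is then at least a constant times $K^{-2}\asymp\{L^{1+\kappa}/(NJ)\}^{1/2}$. ∎

## Appendix D: Proof of Theorem 4.3

### D.1 The upper bounds

Use Section 5 with $\gamma=1$. Let $\hat\Delta_I$ denote the thresholded value in (2.3). Both $\Delta_I$ and $\hat\Delta_I$ take opposite values on sibling cells. Orthogonality of the Haar system on the $M$ strata, together with (A.1), gives
$$
\|\hat m-m\|^2\lesssim\frac1M+\frac1K\sum_{K\text{-cells}}(\tilde\mu_I-\mu_I)^2+\sum_{k>K}\frac1k\sum_{k\text{-cells}}(\hat\Delta_I-\Delta_I)^2 .
$$
By Lemma A.1, the first two terms have expectation $O(K^{-2})$.

Fix $k=2^jK$, and write $\zeta=\tilde\Delta_I-\Delta_I$. If $|\zeta|\le C_0t_k$, then $|\hat\Delta_I-\Delta_I|\le\min(|\Delta_I|,3C_0t_k)$. Otherwise, $|\hat\Delta_I-\Delta_I|\le3|\zeta|$.

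By (C.1), $v_k\le3t_k^2/j$. For sufficiently large $C_0$, (A.2) and (C.1) imply that $\Pr(|\zeta|>u)\lesssim8^{-j}(t_k/u)^6$ for all $u\ge C_0t_k$. Therefore
$$
E[\zeta^21\{|\zeta|>C_0t_k\}]\lesssim8^{-j}t_k^2=2^{-j}K^{-2}.
$$
These terms sum over $j$ to $O(K^{-2})$.

Let $\nu$ put mass $|m_i-m_{i-1}|$ at each $i\ge2$. Then $|\Delta_I|\le\nu(P)$ for the parent $P$ of $I$. It remains to bound
$$
\sum_Pk_P^{-1}\min\{\nu(P),t_P\}^2,
$$
where $P$ ranges over cells with resolution $k_P\ge K$. By Lemma C.1, the cells with $\nu(P)>t_P$ contribute at most $2/M$. Every other cell lies in a maximal cell $Q$ of resolution at least $K$ with $\nu(Q)\le t_Q$. For each such $Q$,
$$
\sum_{P\subset Q}k_P^{-1}\nu(P)^2\le\frac{2\nu(Q)^2}{k_Q}\le\frac{2\nu(Q)}{M}.
$$
These maximal cells are disjoint, so they contribute at most $2/M$ in total. The risk is $O(K^{-2})$.

### D.2 The lower bounds

It suffices to treat $R_{\rm all}$. Make the reductions of Section C.3, now giving the discarded individuals the mean $1/2$. Choose $K$ by (C.6) with $\kappa=1$.

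For each integer $j\in[\lambda/2,\lambda]$, divide the $k_j$ cells into $p_j$ sets of $4^j$ cells. Independently in each set, choose a cell $I$ and a sign uniformly at random. Add $\pm h_I/(4p_j)$ to the constant vector $1/2$. Each $h_I$ has variation at most 4, so the resulting mean lies in $\mathcal V$.

Lemma A.3 applies with $s=2\cdot4^j$ and $p_j\tau^2=1/(8K^2)$. The covariance matrix is $\Sigma=(16p_j^24^j)^{-1}\sum_Ih_Ih_I^{\mathsf T}$, where the sum is over the cells of level $j$. By (C.4),
$$
\frac{H}{p_j\log s}\lesssim\frac1\lambda\sum_{a\in\mathcal A}\frac1{k_j}\sum_I\beta_I(b_a)^2 .
$$
There are at least $\lambda/2$ values of $j$. By (C.3), the average of the right side over these values is $O\{NJ/(\sigma^2K^4\lambda^2)\}$. For large $C_1$, the average of the left side is therefore at most $1/4$. The risk is at least a constant times $K^{-2}\asymp L/\sqrt{NJ}$. ∎

## Appendix E: Proof of Theorem 4.4

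### E.1 The upper bounds

Let $\delta>0$ be a small constant depending on $d$. We may assume $\delta J^{1/d}\ge1$, since otherwise $\rho_d\gtrsim1$. Let $K$ and $M$ be the largest powers of two satisfying
$$
K\le\delta J^{1/d},\qquad M\le\delta\min\{(NJ)^{1/(2d)},J^{1/(d-1)}\}.
$$
Then $K\le M\le n$ and $M^{-1}\asymp\rho_d$. Every stratum has at least $\bar q=\lfloor n/M\rfloor^d\ge(2\delta)^{-d}\sqrt{N/J}$ members.

Put $\omega_k=(k/M)^{1/2}$ for $d\ge3$, and $\omega_k=1/L$ for $d=2$. In both cases, $\sum_{K<k\le M}\omega_k\le4$. Use the disjoint version with
$$
q_K=\lfloor\bar q/2\rfloor,\qquad q_k=\lceil\delta\bar q\,\omega_k\rceil,\qquad B_k=\lceil\delta J\omega_k\rceil\quad(k>K).
$$

Let $\lambda=\log_2(M/K)$. Then $\lambda\le M\le\delta J$, and also $\lambda\le M/K\le2(2\delta)^d\bar q$. The design needs at most $\bar q/2+11(4\delta\bar q+\lambda)$ individuals per stratum and at most $K^d+11\cdot2^d(4\delta J+\lambda)$ assays. It is therefore feasible for small $\delta$.

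For $k\le K$, Lemma A.1 gives $e_k\lesssim(k^d/N)^{1/2}\le(k/M)^{d/2}$. For $k>K$, we have $k^d\gtrsim J$ and $n_k\gtrsim N\omega_k/k^d$. The root mean squared error of $\tilde\Delta_I$ is then at most a constant times
$$
\frac{k^{d-1}}{J\omega_k}+\frac{k^d}{\sqrt{NJ}\,\omega_k}\lesssim\frac{(k/M)^{d-1}}{\omega_k}.
$$
Define $t_k=(k/M)^{3/2}$ for $d\ge3$, and $t_k=Lk/M$ for $d=2$. These sequences grow geometrically, so $\sum_{l\le k}e_l\lesssim t_k$ for every $k$.

Apply Lemma A.2 at the smallest $k$ with $w_{I_k(i)}\le t_k$, which exists because $t_M\ge1$. By (A.1), the fraction of individuals with $w_{I_k(i)}>t_k$ is $O\{1/(kt_k)\}$. Since $t_{2k}\le3t_k$,
$$
E\|\hat m-m\|^2\lesssim t_1^2+\sum_{k\le M}\frac{t_k}{k}.
$$
This is $O(1/M)$ for $d\ge3$ and $O(L^2/M)$ for $d=2$.

### E.2 The lower bounds

We use antichains, as in Han et al. (2019), and also average over their position. For any integer $M\le n$, form $M^d$ strata as in Section 2.4, indexed by $z\in\{1,\dots,M\}^d$. Each contains a fraction between $(2M)^{-d}$ and $(2/M)^d$ of the individuals.

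For $\ell=d,\dots,dM$, put $m=0$ on strata with $z_1+\dots+z_d<\ell$, and $m=1$ on strata with $z_1+\dots+z_d>\ell$. On the remaining $p_\ell$ strata, assign arbitrary constants $\xi_z\in[0,1]$. Every such mean belongs to $\mathcal M_d$, and $\sum_\ell p_\ell=M^d$.

First take $M=\lceil(NJ)^{1/(2d)}\rceil\le n$. Let the $\xi_z$ be independent and uniform on $\{0,\alpha/3,2\alpha/3,\alpha\}$, where $\alpha^2=\min(1,2^{-d-1}\sigma^2)$. Lemma A.3 applies with $\tau^2=\alpha^2(2M)^{-d}/9$. Denote its information term by $H_\ell$, and let $1_z$ be the indicator vector of stratum $z$. The Cauchy–Schwarz inequality gives
$$
\sum_\ell H_\ell\le\frac{\alpha^2}{2\sigma^2}\sum_{a\in\mathcal A}\sum_z(a^{\mathsf T}1_z)^2\le\frac{\alpha^22^dNJ}{2\sigma^2M^d}\le\frac{M^d}4 .
$$
Averaging Lemma A.3 over the at most $dM$ values of $\ell$ shows that the risk is at least $\tau^2M^d/(16dM)\gtrsim(NJ)^{-1/(2d)}$.

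Next take $M=\lceil(2dJ)^{1/(d-1)}\rceil$. If $M>n$, then $J^{-1/(d-1)}\lesssim1/n\le(NJ)^{-1/(2d)}$, and the proof is complete. Otherwise, some $\ell$ has $p_\ell\ge M^{d-1}/d\ge2J$. Apply Lemma A.4 to $2J$ of these strata, setting $\xi_z=0$ on the others. The risk is at least a constant times $JM^{-d}\asymp J^{-1/(d-1)}$. ∎
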